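# The sharpest monosynaptic correlograms of a fixed-threshold integrate-and-fire neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monosynaptic inference requires a cross-correlogram peak that is narrow, and whose area reflects synaptic strength. We ask how well a fixed-threshold leaky integrate-and-fire neuron can meet both requirements when its background input may be any stationary process. The neuron has no refractory period and receives one exponential synaptic current, timed independently of the background. We prove an inequality between precision and sensitivity that holds for every background and every synaptic strength. It implies that if all caused spikes fall in a window that closes before the postsynaptic potential (PSP) peaks, over a range of strengths, then their expected number is constant on that range. For weak synapses the inequality is the only constraint: on a finite range of lags, every continuous response that obeys it and vanishes at zero lag and zero strength is a limit of responses to explicit backgrounds. If the background contains independent Ornstein–Uhlenbeck noise, the weak-synapse correlogram must further be a positive mixture of delayed PSP derivatives. This gives a bound on the decay of the peak that is optimal among linearly responding backgrounds. Finally, a voltage-coupled threshold violates the inequality in a suitable background.

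## 1 Introduction

A narrow, short-latency peak in the cross-correlogram (CCG) of two spike trains is the usual evidence for a synapse in extracellular recordings (Fujisawa et al., 2008; English et al., 2017). Its narrowness separates it from network co-modulation, and its area is used to measure the synapse.

Platkiewicz et al. (2019) formalized both uses. In their injected synchrony model, a synapse adds θ spikes inside a short window and leaves the rest of the train unchanged. They derived an unbiased estimator of θ, later generalized by Saccomano et al. (2024), and found in simulations that it tracks synaptic current linearly. They also looked for a neuron that behaves like the statistical model. A fixed-threshold leaky integrate-and-fire (LIF) neuron did not give a sharp enough peak, and they concluded that a further mechanism, such as a fast adaptive threshold, is needed.

That conclusion rests on tuning parameters within one family of inputs. But the background is unobserved, and the statistical approach is designed to assume little about it. A different background might remove the difficulty.

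Here we optimize over all stationary backgrounds, for a current-based synapse whose presynaptic spike is timed independently of the background. We find that a fixed threshold permits an arbitrarily sharp peak. What it forbids is an early, sharp peak whose area also grows with synaptic strength. We give this trade-off exactly, show by construction that nothing more holds in the weak-synapse limit, and determine the additional constraint imposed by linear response.

## 2 Results

Formal statements and proofs are in the Methods. Numerical values use the time constants in Table 1 of Platkiewicz et al.: τ_m = 10 ms and τ_s = 3 ms.

### 2.1 Biophysical model

Scale voltage so that the reset is 0 and the threshold is 1. Let a = 1/τ_m and b = 1/τ_s, with a < b. A presynaptic spike arriving at time r, through a synapse of strength g ≥ 0, gives

$$V'(s)=-aV(s)+J(s)+g\,e^{-b(s-r)}\mathbb 1\{s\ge r\}.\tag{1}$$

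On reaching 1, the neuron fires and resets. The PSP is g u(s − r), where u = 0 at negative times and

$$u(t)=\frac{e^{-at}-e^{-bt}}{b-a},\qquad t\ge0.$$

It attains its maximum u* at t* = log(b/a)/(b − a) ≈ 5.16 ms.

A *background* is a jointly stationary pair (J, V) that solves the model with g = 0 and has $\mathbb E\int_0^1|J|<\infty$. It may contain rhythms, shot noise, or a hidden mean that fluctuates on any timescale. All other synaptic events are part of J.

We use the frozen-noise counterfactual of Platkiewicz et al. Run the neuron with and without the synaptic current, in the same realization of the background. Let **K(t, g)** be the expected number of extra spikes in (r, r + t]. Then K(t′, g) − K(t, g) is the CCG area above baseline between lags t and t′. Lags are measured from PSP onset. The causal effect up to lag δ > 0, per presynaptic spike, is θ(g) = K(δ, g).

### 2.2 A trade-off between precision and sensitivity

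For every background and all strengths (Theorem 1),

$$t\le t'\ \text{ and }\ g\,u(t)\le g'u(t')\quad\Longrightarrow\quad K(t,g)\le K(t',g').\tag{2}$$

In particular, put γ(t) = u(t)/u(δ). For t ≥ δ,

$$\theta(\gamma(t)g)-\theta(g)\ \le\ K(t,g)-K(\delta,g).\tag{3}$$

The left side is the synchrony gained by multiplying the strength by γ(t). The right side is the CCG area that spills past the synchrony window.

#### 2.2.1 Interpretation

Suppose the injected synchrony model holds for all g in an interval [g₁, g₂] with g₁ > 0, and that its window closes at δ < t*. The right side of (3) is then zero, while γ(t*) > 1. Since θ is nondecreasing by (2), it is constant on each interval [g, γ(t*)g]. Hence **θ is constant on [g₁, g₂]**, and it carries no information about the strength.

Suppose instead that δ = 1 ms and that θ is proportional to strength on [g, 2.22g]. By (3), the second millisecond of the CCG holds at least 62% as much area as the first. The first millisecond holds at most 45.1% of the area accumulated by t*.

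#### 2.2.2 Point estimation of θ

Consider a jitter interval of Δ bins of width δ that contains one presynaptic spike. Let the synchrony bin be (0, δ], placed uniformly in the interval and independently of the background. The estimator of Platkiewicz et al. then satisfies

$$\theta(g)-\mathbb E\hat\theta\ \ge\ \frac1{\Delta(\Delta-1)}\sum_{i=2}^{\Delta}\big[\theta(\gamma(i\delta)g)-\theta(g)\big].\tag{4}$$

Take δ = 1 ms and Δ = 10, with proportionality as above. The estimator is then biased downward by at least 9.97%, whatever the background.

An explicit background attains all three percentages (Section 4.4).

### 2.3 The trade-off is the only constraint on weak synapses

Let H(t, g) be continuous on [0, L] × [0, 1], vanish when t = 0 or g = 0, and satisfy (2). Then there are backgrounds, indexed by ε, whose responses satisfy

$$K_\varepsilon(t,\varepsilon g)/\varepsilon\ \longrightarrow\ H(t,g)\quad\text{uniformly as }\varepsilon\downarrow0$$

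(Theorem 2). Two choices of H are of particular interest.

*An early peak that saturates.* For any δ ∈ (0, t*], take

$$H(t,g)=\min\{1,\ 10g\,u(\min(t,t^*))/u(\delta)\}.$$

For g ∈ [0.1, 1], the whole effect lies in (0, δ]. So a fixed threshold alone does not limit sharpness.

*A late peak that is proportional.* For any window (δ₀, δ] with δ ≥ t*, take H = g k(t). Here k = 0 before δ₀, k(t) = u(t)(t − δ₀)/(δ − δ₀) in the window, and k = u(δ) afterwards. Since k/u is nondecreasing, (2) holds.

Thus, in the weak-synapse limit, injected synchrony with θ proportional to strength is attainable **if and only if the window closes at or after the PSP maximum**.

The construction also allows the baseline spike train to be prescribed, apart from a vanishing fraction of the time. Requiring irregular firing therefore adds no constraint in this limit.

### 2.4 Gaussian noise and linear response

The input used by Platkiewicz et al. contains independent Ornstein–Uhlenbeck noise. Any positive amount of such noise makes the response to weak inputs linear, provided the rest of the input has a second moment. Under linear response, the limiting CCG per unit strength has the form

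$$c(t)=\int_{[0,t]}u'(t-x)\,M(dx)\tag{5}$$

for a nonnegative measure M. Conversely, every function (5) is a uniform limit, on bounded lags, of the CCGs of linearly responding backgrounds (Theorem 3).

It follows that if c peaks at lag t₀, then

$$c(t_0+x)\ \ge\ c(t_0)\,[\,u'(x)-ab\,t_0\,u(x)\,],\qquad 0\le x\le t^*.\tag{6}$$

This is optimal among linearly responding backgrounds for every t₀. A peak at PSP onset needs at least 1.49 ms to fall to half its height. A peak anywhere in the first millisecond needs at least 1.35 ms.

### 2.5 Fast adaptive threshold

Now let the threshold Θ follow the voltage:

$$\tau_T\Theta'=-\Theta+1+\alpha\max(V,0).\tag{7}$$

This is the threshold of Platkiewicz et al. with the inactivation voltage equal to the reset, as in their Table 1. For every α ∈ (0, 1] and τ_T > 0, there is a background in which this neuron violates (2) (Proposition 4).

Take their interneuron values α = 0.75 and τ_T = 1 ms. In that background the weak response is proportional to strength. Yet the second millisecond holds only 21% as much area as the first, and the peak halves in 0.56 ms. The fixed-threshold limits are 62% and 1.49 ms.

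## 3 Discussion

### 3.1 Physiological interpretation

The need for an additional mechanism is a property of the response across synaptic strengths. Sharpness at one strength can be produced by the background. An early, sharp peak with proportional area cannot. Inequality (3) could be tested by injecting synaptic currents of two amplitudes at random times. The test requires the shape of the PSP and no model of the stationary background.

### 3.2 Earlier theories of the correlogram peak

The identification of the CCG with the PSP derivative comes from threshold-crossing models and motoneuron experiments (Knox, 1974; Ashby and Zilm, 1982; Fetz and Gustafsson, 1983). Their ramp model is our equality case. The combination of the PSP and its derivative proposed by Kirkwood and Sears (1978) is a special case of (5). Fetz (1988) reviewed evidence that noise broadens the peak while its area stays proportional to PSP amplitude.

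The closest theory is that of Herrmann and Gerstner (2001), who obtained a filtered PSP derivative by linearizing a renewal model with escape noise. Ostojic et al. (2009) computed LIF correlograms under white noise. Lindner (2022) and Klett and Lindner (2025) derived exact identities for LIF response functions, some valid for general noise, in terms of voltage statistics. To our knowledge, the inequality at arbitrary strength and the two characterizations over all backgrounds are new.

Several ingredients are known. Order preservation in integrate-and-fire dynamics was studied by Brette (2004). The propagation of spike-time perturbations through resets appears in Coombes (1999). The effective PSP in Proposition 4 is due to Platkiewicz and Brette (2011).

### 3.3 Limitations

The exact results concern a current-based synapse, no refractory period, and the strength of one PSP with the background held fixed. Platkiewicz et al. used a conductance synapse and common input. Appendix S1 extends (2) to each of these under an additional assumption, with an explicit loss factor that we do not claim is optimal.

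The converse theorems are weak-synapse limits. They use large, precisely timed currents without independent noise. They show what cannot be proved without restricting the background, and are not proposed as models of cortical input.

## 4 Methods

### 4.1 Preliminary notation

A *perturbation* is a Lipschitz function h that vanishes up to some time r. The perturbed neuron agrees with the baseline until r and then receives the extra current h′ + ah. The synapse in (1) corresponds to h = g u(· − r).

Let U solve U′ = −aU + J with U(r) = V(r). Each reset subtracts a decaying exponential from the voltage. So, with t₀ = r, the perturbed spike times are

$$t_j=\inf\Big\{s>t_{j-1}:\ U(s)+h(s)-\sum_{1\le i<j}e^{-a(s-t_i)}\ge1\Big\}.\tag{8}$$

Between successive spikes the voltage passes from 0 to 1 against the leak. The number of spikes in (r, s] is therefore at most

$$1+\int_r^s|J+h'+ah|.\tag{9}$$

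Let X(h, s) be the perturbed count minus the baseline count by time s, and put Φ(h) = 𝔼X(h, 0). This is finite by (9). By stationarity,

$$K(t,g)=\Phi\big(g\,u(\cdot+t)\big).$$

We will also use |u′| ≤ 1, which follows from u′ = e^{−bt} − au and 0 ≤ au ≤ 1.

### 4.2 Ordering of responses

**Lemma 1.** *If h ≤ h̃ everywhere, then each spike under h̃ occurs no later than the corresponding spike under h. Hence X(h, s) ≤ X(h̃, s).*

**Proof.** Use a common r. Suppose t̃ᵢ ≤ tᵢ for i < j, and that tⱼ is finite. Then tⱼ > t̃ⱼ₋₁, and

$$U(t_j)+\tilde h(t_j)-\sum_{i<j}e^{-a(t_j-\tilde t_i)}\ \ge\ U(t_j)+h(t_j)-\sum_{i<j}e^{-a(t_j-t_i)}=1.$$

By (8), t̃ⱼ ≤ tⱼ. ∎

The lemma needs only the potentials to be ordered. The two currents compared next need not be.

**Theorem 1.** *Every background satisfies (2).*

**Proof.** Lemma 1 gives K ≥ 0, which settles t = 0. Let t > 0. The function

$$(\log u)'(t)=-a+\frac{b-a}{e^{(b-a)t}-1}$$

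is decreasing. So u(t − x)/u(t) ≤ u(t′ − x)/u(t′) for 0 ≤ x < t, and trivially for x ≥ t. Multiplying by g u(t) ≤ g′u(t′) gives

$$g\,u(s+t)\le g'u(s+t')\qquad\text{for all }s\le0.$$

Counts at time 0 do not depend on later input. Apply Lemma 1 and take expectations. ∎

**Proof of (4).** With one presynaptic spike in the interval, the estimator is θ̂ = S − (|T| − S)/(Δ − 1). Here S counts target spikes in the synchrony bin and |T| counts those in the interval. A bin at offset j lies in the same interval with probability (Δ − |j|)/Δ. These probabilities sum to Δ − 1 over j ≠ 0, so the baseline cancels. The excess is zero for j < 0. Therefore

$$\theta-\mathbb E\hat\theta=\sum_{j=1}^{\Delta-1}\frac{(\Delta-j)\,[K((j+1)\delta,g)-K(j\delta,g)]}{\Delta(\Delta-1)}=\sum_{i=2}^{\Delta}\frac{K(i\delta,g)-K(\delta,g)}{\Delta(\Delta-1)}.$$

Now apply (3). ∎

### 4.3 Backgrounds with a prescribed response

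Take any P-periodic, piecewise linear path V < 1 whose only discontinuities are jumps from the left limit 1 to 0. It solves the model with J = V′ + aV. A uniformly random phase makes it a background, and

$$\Phi(h)=\frac1P\int_0^PX\big(h(\cdot-s),s\big)\,ds.\tag{10}$$

For h ≥ 0, let s₁ < s₂ < … be the baseline spikes after s₀ = r, and let s̃ⱼ be the perturbed spikes. The advances Aⱼ = sⱼ − s̃ⱼ are nonnegative by Lemma 1. Define

$$D_j(s)=h(s)+\sum_{1\le i<j}e^{-a(s-s_i)}\big(1-e^{-aA_i}\big).$$

**Lemma 2.** *If $\sup h+a\sum_{i<j}A_i<1$, then s̃ⱼ is the first s ∈ (sⱼ₋₁, sⱼ] with V(s−) + Dⱼ(s) ≥ 1.*

**Proof.** On (sⱼ₋₁, sⱼ], the expression in (8) equals V(s−) + Dⱼ(s). This settles j = 1. For j > 1, induction gives s̃ⱼ₋₁ > sⱼ₋₂. On the remaining interval (s̃ⱼ₋₁, sⱼ₋₁], the expression in (8) is

$$V(s-)+D_{j-1}(s)-e^{-a(s-\tilde s_{j-1})}\ \le\ D_{j-1}(s)+aA_{j-1}\ \le\ \sup h+a\sum_{i<j}A_i\ <\ 1.\qquad∎$$

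If the hypothesis also holds for j + 1, then X(h, s) = 𝟙{s̃ⱼ ≤ s} for s ∈ [sⱼ₋₁, sⱼ).

**Theorem 2.** *For continuous H on [0, L] × [0, 1], the following are equivalent.*

1. *H(t, 0) = H(0, g) = 0, and H satisfies (2).*
2. *There are backgrounds with K_ε(t, εg)/ε → H(t, g) uniformly as ε ↓ 0.*

The construction uses a row of probe spikes. Each probe is advanced if the PSP has already begun. Their resets store the age of the PSP in the voltage, and a final spike compares the PSP with a level that depends on that age.

**Proof.** Theorem 1 shows that (2.) implies (1.). For the converse, fix η > 0. It suffices to achieve error at most 3η for all small ε, and then let η decrease slowly with ε. All O(·) terms below are uniform in t, g and the observation time.

*Step 1: coordinates.* Let Ω = {(t, y) : 0 ≤ t ≤ L, 0 ≤ y ≤ u(t)}, and define F on Ω by F(t, g u(t)) = H(t, g). The function F is continuous, nondecreasing in the coordinatewise order, and zero when y = 0.

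There is β ∈ (0, 1) such that, for p, p′ ∈ Ω,

$$p'\ge p-(3\beta,3\beta)\quad\Longrightarrow\quad F(p')\ge F(p)-\eta.\tag{11}$$

Otherwise compactness would give p′ ≥ p with F(p′) ≤ F(p) − η. Put

$$Y=u^*+1,\qquad n=\lceil L/\beta\rceil,\qquad w=\min\Big\{\frac\beta2,\ \frac{\beta}{aY},\ \frac1{4a}\Big\}.$$

*Step 2: the background.* A *hold* of depth z on [p, q] is the following piece of baseline voltage. It rises linearly from 0 to 1 − z on [p − ε², p] and stays there on the plateau [p, q]. It then rises linearly to 1 on [q, q + ε²] and fires. Outside holds, V = 0.

For a level λ > 0 and 0 ≤ i ≤ n, let

$$y_i=\min\{y:\ (t,y)\in\Omega,\ t\le i\beta,\ F(t,y)\ge\lambda\},$$

with yᵢ = Y if the set is empty. Then Y = y₀ ≥ y₁ ≥ … ≥ yₙ ≥ 0. In its own time coordinate, the *module* of level λ consists of:

- for 1 ≤ i ≤ n, a *probe*, which is a hold of depth ε² on [−iβ − dᵢ, −iβ], where dᵢ = ε e^{aiβ}(yᵢ₋₁ − yᵢ)/a;
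- a *read-out*, which is a hold of depth εY on [0, w].

These holds are disjoint for small ε. Choose Q ≥ 1 with Qη ≥ max F. Place modules of levels η, 2η, …, Qη in a period of length P = w/(ηε), with all gaps between modules longer than L.

*Step 3: reduction to the read-outs.* Fix (t, g) and an observation time s. Put y = g u(t) and h = εg u(· − s + t).

The baseline spikes in (s − t, s], together with the next one, belong to at most two modules. Apply Lemma 2 to them in order. As long as earlier perturbed spikes lie in their own holds,

$$\sup h+a\sum A_i\le 2aw+O(\varepsilon)<1.$$

Since V = 0 outside holds, the next perturbed spike also lies in its own hold. Thus X(h, s) ∈ {0, 1}, and it is zero outside holds. Apart from the read-out plateaus, the holds have total length O(ε) per period.

Now let s ∈ [0, w] in the module of level λ, and write D for the function Dⱼ of its read-out spike. Probe i has advance at most dᵢ + 2ε². So its contribution to D on [−ε², w] is at most

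$$\varepsilon(y_{i-1}-y_i)+O(\varepsilon^2).\tag{12}$$

If its advance is at least dᵢ, the contribution is at least

$$\varepsilon(1-aw)(y_{i-1}-y_i)-O(\varepsilon^2).\tag{13}$$

*Step 4: if X(h, s) = 1, then F(t, y) ≥ λ − η.* The perturbed read-out spike occurs at some s′ ∈ [−ε², s], where D(s′) ≥ εY. Since |u′| ≤ 1, we have h(s′) ≤ ε(y + w + ε²).

Let l be the largest i ∈ {0, …, n} with iβ ≤ t + ε². Probes with i > l fire before the PSP begins. Summing (12) over i ≤ l gives

$$Y\le y+w+(Y-y_l)+O(\varepsilon).$$

So y_l ≤ y + β < Y for small ε. By the definition of y_l, some point (t′, y_l) ∈ Ω with t′ ≤ t + ε² has F ≥ λ. Now (11) gives the claim.

*Step 5: if F(t, y) ≥ λ + η, then X(h, s) = 1.* The point ((t − 3β)⁺, (y − 3β)⁺) lies in Ω because |u′| ≤ 1. By (11), F ≥ λ > 0 there. Hence y > 3β and t > 3β.

Let l = ⌈(t − 3β)/β⌉. Then lβ < t − 2β and y_l ≤ y − 3β.

For i ≤ l, the PSP has age between β and L when the plateau of probe i begins. Also g ≥ 3β/u*. So at that moment, for small ε,

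$$h\ \ge\ \varepsilon\,\frac{3\beta}{u^*}\min_{[\beta,L]}u\ \ge\ \varepsilon^2.$$

By Lemma 2, probe i is advanced by at least dᵢ. Summing (13) and using awY ≤ β,

$$D(s)\ \ge\ \varepsilon\,[\,y+(1-aw)(Y-y_l)\,]-O(\varepsilon^2)\ \ge\ \varepsilon(Y+2\beta)-O(\varepsilon^2)\ \ge\ \varepsilon Y.$$

So the perturbed read-out spike has occurred by time s.

*Step 6: summing over levels.* Write F = F(t, y). By Step 5, X = 1 throughout at least F/η − 2 of the read-out plateaus. By Step 4, X is nonzero on at most F/η + 1 of them. Each plateau has length w, so (10) gives

$$F-2\eta\ \le\ K_\varepsilon(t,\varepsilon g)/\varepsilon\ \le\ F+\eta+O(\varepsilon).\qquad∎$$

**Remark.** The modules and their margins of length L occupy a bounded part of a period that tends to infinity. Any finite spike sequence can be placed in the rest, using ramps from 0 to 1 of total duration ε². This adds only O(ε²) to the bounds in Step 3, so the limit is unchanged.

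### 4.4 Linear response

Say that a background *responds linearly* if

$$\ell(h)=\lim_{\varepsilon\downarrow0}\Phi(\varepsilon h)/\varepsilon$$

exists, is finite, and is additive over smooth, compactly supported h ≥ 0. We use the convention u′(0) = 1.

**Theorem 3.**

(a) *Let J = μ + Z, where $\mathbb E(\int_r^0|\mu|)^2<\infty$ for every r < 0, and Z is a stationary solution of dZ = −Z ds/τ_I + σ dW with σ > 0. Suppose that, for each r, the increments of the Brownian motion W after r are independent of (μ, Z(r), V(r)). Then the background responds linearly.*

(b) *If a background responds linearly, there is a locally finite measure M ≥ 0 on [0, ∞) such that*

$$k(t):=\lim_{g\downarrow0}\frac{K(t,g)}g=\int u(t-x)\,M(dx)=\int_0^tc,$$

*with c given by (5).*

(c) *Given any such M and any L, η > 0, some linearly responding background has a CCG within η of (5) on [0, L].*

**Proof of (a).** Let h vanish up to r < 0, and put j = h′ + ah and φ = (j′ + j/τ_I)/σ. Adding εj to Z is the same as adding the drift εφ to W.

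Let N be the baseline count in (r, 0], and let $G=\int_r^0\varphi\,dW$. Condition on (μ, Z(r), V(r)) and apply the Cameron–Martin formula:

$$\Phi(\varepsilon h)=\mathbb E\Big[N\Big(e^{\varepsilon G-\frac{\varepsilon^2}2\int_r^0\varphi^2}-1\Big)\Big].$$

By (9), N ∈ L². The inner bracket divided by ε tends to G in L². So ℓ(h) = 𝔼[NG], which is additive in h.

**Proof of (b).** The functional ℓ is additive and positively homogeneous, and it is nonnegative by Lemma 1. It therefore extends to a positive linear functional on $C_c^\infty(\mathbb R)$, and so is integration against a locally finite positive measure. Input after time 0 has no effect, so this measure is carried by (−∞, 0]. Let M be its reflection.

A compactly supported Lipschitz h ≥ 0 lies between smooth functions 0 ≤ h₋ ≤ h ≤ h₊. These can be taken uniformly close to each other, with supports in a fixed compact set. By Lemma 1,

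$$\Phi(\varepsilon h_-)\le\Phi(\varepsilon h)\le\Phi(\varepsilon h_+).$$

Hence Φ(εh)/ε → ∫h(−x)M(dx). Apply this to u(· + t), cut off after time 0.

**Proof of (c).** By Fubini's theorem,

$$c(t)=M[0,t]+\int_0^tu''(t-x)\,M[0,x]\,dx.$$

It thus suffices to approximate the distribution function of M uniformly on [0, L]. So we may assume that M consists of finitely many atoms in [0, L].

Take a periodic, piecewise linear baseline that reaches threshold at sⱼ with slope mⱼ > 0, and apply the perturbation εh(· − s). A bounded number of spikes is involved. By induction in Lemma 2, Dⱼ = O(ε). So s̃ⱼ lies on the last linear piece before sⱼ, and mⱼAⱼ = Dⱼ(s̃ⱼ). Therefore Aⱼ = εBⱼ(s) + O(ε²), uniformly in s, where

$$m_jB_j(s)=h(s_j-s)+\sum_{i<j}a\,e^{-a(s_j-s_i)}B_i(s).$$

Each Bⱼ is Lipschitz in s and linear in h. The observation times s just before sⱼ at which X = 1 thus have total length εBⱼ(sⱼ) + O(ε²). By (10), the background responds linearly, with

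$$\ell(h)=\frac1P\sum_{s_j\in[0,P)}B_j(s_j).$$

Assign one group of spikes to each atom, with groups more than L + 1 apart. Different groups then do not interact at lags in [0, L].

- For an atom of mass ω at 0, use one spike with slope 1/(Pω). It contributes exactly ωh(0).
- For an atom of mass ω at x > 0, use two spikes x apart, with slopes m′ and then m. They contribute

$$\frac1P\Big(\frac1{m'}+\frac1m\Big)h(0)+\frac{a\,e^{-ax}}{P\,m\,m'}\,h(-x).$$

With m = P^{−1/2} and m′ = a e^{−ax}P^{−1/2}/ω, this is ωh(−x) + O(P^{−1/2})h(0). Taking P large completes the proof. ∎

**The equality case.** Use one spike per period, with final slope m and P > L + 1. For small g < m, the perturbed neuron can fire only on the last linear piece, where its voltage is increasing. So X = 1 exactly when 0 < m(sⱼ − s) ≤ g u(t). Hence K(t, g) = g u(t)/(mP) for t ≤ L and all small g. This gives equality in (3) and (4).

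**Corollary.** *If c has the form (5) and $c(t_0)=\max_{[0,t_0]}c$, then (6) holds. For every t₀, equality is attained by a nonzero M.*

**Proof.** For x, z ≥ 0,

$$u'(z+x)=u'(z)u'(x)-ab\,u(z)u(x).$$

Indeed, as functions of x, both sides solve y″ + (a + b)y′ + ab y = 0 with the same initial data. Substituting in (5),

$$c(t_0+x)=c(t_0)u'(x)-ab\,k(t_0)u(x)+\int_{(t_0,\,t_0+x]}u'(t_0+x-z)\,M(dz).$$

For x ≤ t* the integral is nonnegative. Also k(t₀) ≤ t₀c(t₀). This proves (6).

For equality, let M have a unit atom at 0 and density a + b + abz on (0, t₀]. Since k″ + (a + b)k′ + ab k = M, we get k(t) = t on [0, t₀]. Both estimates are then equalities. ∎

### 4.5 Adaptive threshold

**Proposition 4.** *Let 0 < α ≤ 1 and τ_T > 0, and put*

$$v(t)=u(t)-\frac\alpha{\tau_T}\int_0^te^{-x/\tau_T}u(t-x)\,dx.$$

*The neuron with threshold (7) has a background in which K(t, g)/g → Cv(t) as g ↓ 0, for 0 < t ≤ t\* and some C > 0. This response violates (2).*

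**Proof.** Take P > t*, and let V(s) = ms on [0, P), repeated periodically. The periodic solution of (7) is Θ = 1 + αmψ, where

$$\psi(s)=s-\tau_T+\frac{P\,e^{-s/\tau_T}}{1-e^{-P/\tau_T}}.$$

On [0, P] we have ψ′ < 1. Also ψ < P, since ψ is a weighted average of the sawtooth. Choose m = 1/(P − αψ(P)). Then V − Θ increases with slope bounded below and first reaches zero at P. Call its final slope m₀. With J = m + aV and a uniform phase, this is a background.

The perturbed voltage stays nonnegative, so (7) is linear along both paths. Until the first perturbed spike, the PSP raises V − Θ by g v(· − r). This is positive at lags in (0, t*], because u increases there. For small g, the perturbed V − Θ is still increasing.

For an observation time s ∈ [t, P), there is thus one extra spike exactly when (V − Θ)(s) + g v(t) ≥ 0. These times have total length g v(t)/m₀ + O(g²).

For s ∈ [0, t), the baseline spike at 0 has been advanced by O(g). The two states then differ by O(g), and neither neuron fires again before t* < P. So X = 0 at these times. By (10), C = 1/(m₀P).

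Finally, u(t − x)/u(t) is strictly increasing in t for t > x > 0, so v/u is strictly decreasing. If (2) held, we would have K(t, g u(t′)/u(t)) ≤ K(t′, g) for t < t′ ≤ t*. Dividing by g and letting g ↓ 0 would make v/u nondecreasing, a contradiction. ∎

## References

Ashby P, Zilm D (1982) Relationship between EPSP shape and cross-correlation profile explored by computer simulation for studies on human motoneurons. *Exp Brain Res* 47:33–40.

Brette R (2004) Dynamics of one-dimensional spiking neuron models. *J Math Biol* 48:38–56.

Coombes S (1999) Liapunov exponents and mode-locked solutions for integrate-and-fire dynamical systems. *Phys Lett A* 255:49–57.

English DF, McKenzie S, Evans T, Kim K, Yoon E, Buzsáki G (2017) Pyramidal cell-interneuron circuit architecture and dynamics in hippocampal networks. *Neuron* 96:505–520.

Fetz EE (1988) Correlational strength and computational algebra of synaptic connections between neurons. In: *Neural Information Processing Systems* (1987), p. 270.

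Fetz EE, Gustafsson B (1983) Relation between shapes of post-synaptic potentials and changes in firing probability of cat motoneurones. *J Physiol* 341:387–410.

Fujisawa S, Amarasingham A, Harrison MT, Buzsáki G (2008) Behavior-dependent short-term assembly dynamics in the medial prefrontal cortex. *Nat Neurosci* 11:823–833.

Herrmann A, Gerstner W (2001) Noise and the PSTH response to current transients: I. General theory and application to the integrate-and-fire neuron. *J Comput Neurosci* 11:135–151.

Kirkwood PA, Sears TA (1978) The synaptic connexions to intercostal motoneurones as revealed by the average common excitation potential. *J Physiol* 275:103–134.

Klett K, Lindner B (2025) Fluctuation-response relations and response-response relations for membrane voltage and spike train of stochastic integrate-and-fire neurons. arXiv:2503.07434.

Knox CK (1974) Cross-correlation functions for a neuronal model. *Biophys J* 14:567–582.

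Lindner B (2022) Fluctuation-dissipation relations for spiking neurons. arXiv:2204.00549.

Ostojic S, Brunel N, Hakim V (2009) How connectivity, background activity, and synaptic properties shape the cross-correlation between spike trains. *J Neurosci* 29:10234–10253.

Platkiewicz J, Brette R (2011) Impact of fast sodium channel inactivation on spike threshold dynamics and synaptic integration. *PLoS Comput Biol* 7:e1001129.

Platkiewicz J, Saccomano Z, McKenzie S, English D, Amarasingham A (2019) Monosynaptic inference via finely-timed spikes. arXiv:1909.08553.

Saccomano Z, McKenzie S, Rotstein HG, Amarasingham A (2024) A causal inference approach of monosynapses from spike trains. arXiv:2405.02786.

## Supporting information

### S1 Appendix: Relaxing the assumptions of Theorem 1

**Conductance synapse.** Multiply the synaptic current in (1) by (E_s − V)/(E_s − 1), where E_s > 1 is the reversal potential. Call the response K_c. Suppose the background has a floor V_min ≤ 0, meaning that V ≥ V_min and J ≥ aV_min. Put

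$$\rho=\frac{E_s-V_{\min}}{E_s-1}.$$

The perturbed voltage stays in [V_min, 1), so the synaptic current is between 1 and ρ times that in (1). It thus acts as a path-dependent perturbation h with g u ≤ h ≤ ρg u. Lemma 1 holds path by path, and gives K(t, g) ≤ K_c(t, g) ≤ K(t, ρg). By Theorem 1,

$$t\le t'\ \text{ and }\ \rho\,g\,u(t)\le g'u(t')\quad\Longrightarrow\quad K_c(t,g)\le K_c(t',g').$$

A reversal potential of 0 mV, a threshold of −50 mV and a floor of −65 mV give ρ = 1.3. The bound of 45.1% in Section 2.2.1 becomes 58.6%.

**Common input.** Let the arrival time be weighted by a rate ν(s) that is jointly stationary with the background. The response becomes

$$K_\nu(t,g)=\frac{\mathbb E\big[\nu(-t)\,X(g\,u(\cdot+t),0)\big]}{\mathbb E\,\nu(0)}.$$

Assume the hypotheses of (2), and that ν(−t) ≤ Cν(−t′) almost surely. The two extra counts are nonnegative and ordered path by path, so K_ν(t, g) ≤ C K_ν(t′, g′).

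**Spike-triggered adaptation.** Lemma 1 uses only that the reset kernel in (8) is nonincreasing. Theorem 1 therefore holds for any positive, continuous, nonincreasing kernel with finite expected counts, with the effect of spikes before r absorbed into U. In particular, a threshold that rises by a fixed amount after each spike and then relaxes still obeys (2).
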